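# Stochastic Gradient Descent on the Linear Bigram Model with Dependent Text: Universal Bias–Variance Scaling and Critical Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are trained on contiguous text, while the scaling theory of mini-batch SGD on the linear bigram model assumes independently drawn token pairs. We remove this assumption. Our main result is a bias–variance decomposition of the Polyak average for a dependent stream of pairs. It holds at every horizon, gives both terms with their leading constants, and requires neither a Markov stream nor a well-specified model. We apply it to text with any fixed context length whose next-token distributions follow a power law with exponent $\alpha\le1$, which includes Zipf's law. For large vocabularies and small per-token step sizes, the learning curve is then determined by the bigram table alone, up to an explicitly bounded drift. The critical batch size equals the one for independent pairs, constant included. For $\alpha>1$ this fails unless the per-token step size is polynomially small in the vocabulary size. Finally, we compute the drift for a fixed text distribution and step size. With $N$ tokens, it confines the efficient batch sizes to $N^{1/4}\ll b\ll N^{1/2}$.

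## 1. Introduction

The rows of an embedding table are updated at very different rates, because token frequencies decay like $\pi_i\propto i^{-\alpha}$ with $\alpha\approx1$. The linear bigram model of Kunstner and Bach [11] isolates this effect for gradient descent. Bian, Drusvyatskiy and Wang [2] added mini-batch noise and Polyak averaging [14]. They obtained an exact risk formula, scaling laws up to constant factors, and a critical batch size proportional to the square root of the token budget, in line with the experiments of [15].

Their analysis draws every token pair independently. Independent samples also underlie the recent exact results on step-size schedules for one-hot features [3]. Pretraining data depart from this in three ways. Occurrences of a token come in bursts, so tokens in a batch are correlated (see [6]). Consecutive batches may continue the same text, so the stochastic gradient is biased. And the next token depends on more than the current one, so the bigram model is misspecified.

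The theory of Markovian linear stochastic approximation addresses part of this. It gives upper bounds for averaged iterates whose leading term is asymptotically optimal [5, 12], and it shows that a constant step size leaves a persistent bias [7]. Its step-size conditions and remainder terms involve the smallest eigenvalue of the Hessian, here the frequency of the rarest token. These bounds therefore do not determine the learning curve while many rows are still untrained. Hitting times have been used to analyze tabular Q-learning [13], and the row-wise measure of dependence used below is in a similar spirit.

We compare each row of the averaged iterate with an explicit linear statistic. The error is small *relative to that row's own bias and variance*, apart from one drift term. This holds even for a token that is unlikely to appear at all, so the comparison can be summed over a heavy-tailed vocabulary. The proof uses a martingale correction that is a finite-horizon relative of the Poisson-equation method [1].

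Our contributions are the following.

1. **Bias–variance decomposition for dependent text** (Theorem 3). Dependence enters through two numbers per token. When batches are independent of one another we also obtain an exact formula (Proposition 4), which contains Theorem 3 of [2].
2. **Universal scaling laws** (Theorem 5). For $\alpha\le1$ and any fixed context length, the scaling laws of [2] hold with sharp constants, up to the drift. Zipf's exponent is the boundary for this statement (Proposition 8).
3. **Critical batch sizes** (Proposition 7). For $\alpha\le1$ we identify the constant in the square-root law and show that it depends only on the bigram table. On an unbroken text we also find a lower critical batch size of order $N^{1/4}$.

## 2. Model and SGD Dynamics

Let $V\ge2$. The data are pairs $(X_s,Y_s)\in[V]^2$, $1\le s\le N=bT$, adapted to a filtration $(\mathcal F_s)$ with $\mathcal F_0$ trivial. Each pair has the law $\mathbb P(X_s=i,Y_s=j)=\pi_iq_{ij}$, where $\pi_i>0$ and $q_i=(q_{ij})_j$ is a probability vector. We call $(\pi,q)$ the *bigram table*. The pairs may be dependent. The excess squared loss of $W\in\mathbb R^{V\times V}$ is [2, Lemma 2]

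$$\mathcal E(W)=\tfrac12\sum_i\pi_i\|W_{i,:}-q_i\|^2 .$$

Norms are Euclidean, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

Batch $t$ consists of the indices $tb<s\le(t+1)b$. SGD starts from $W_0=0$ with step size $\eta>0$ and returns $\bar W_T=T^{-1}\sum_{t<T}W_t$. Put

$$\gamma=\eta/b,\qquad \delta_i=\eta\pi_i,\qquad \phi_i=1-\delta_i,\qquad \sigma_i^2=1-\|q_i\|^2 .$$

Let $I_{i,s}=\mathbf 1\{X_s=i\}$ and $D_{i,s}=I_{i,s}(e_{Y_s}-q_i)$, and let $n_{i,t}$ and $\xi_{i,t}$ be their sums over batch $t$. The row error $\Delta_{i,t}=(W_t)_{i,:}-q_i$ obeys

$$\Delta_{i,t+1}=(1-\gamma n_{i,t})\Delta_{i,t}+\gamma\xi_{i,t},\qquad \Delta_{i,0}=-q_i. \tag{1}$$

We measure dependence by any numbers $H_i\ge1$ and $G_i\ge0$ such that, almost surely and for all $r$,

$$\sum_{s>r}\big|\mathbb E[I_{i,s}\mid\mathcal F_r]-\pi_i\big|\le H_i,\qquad \sum_{s>r}\big\|\mathbb E[D_{i,s}\mid\mathcal F_r]\big\|\le G_i. \tag{2}$$

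Thus $H_i$ bounds the burstiness of token $i$. The number $G_i$ measures misspecification: one can take $G_i=0$ if $Y_s$ has law $q_{X_s}$ given $X_s$ and the past. Independent pairs have $H_i=1$ and $G_i=0$.

One term in our bounds improves when the stream is *hidden Markov*. This means that $(X_s,Y_s)$ is a function of the state $S_s$ of a finite, possibly inhomogeneous Markov chain that generates the filtration. Let $d(n)$ be the largest total variation distance between two rows of any $n$-step transition matrix of this chain. Let $\tau\ge1$ be an integer with $d(\tau)\le1/4$. Then $d(n)\le4^{-\lfloor n/\tau\rfloor}$, and every bounded function $Z$ of $(S_s)_{s\ge r+n}$ satisfies

$$\|\mathbb E[Z\mid\mathcal F_r]-\mathbb EZ\|\le2d(n)\sup\|Z\|. \tag{3}$$

For other streams we set $\tau=\infty$.

Power laws are needed only for the scaling results. Fix $\alpha>0$ and $K\ge1$, and let $z=\sum_{j\le V}j^{-\alpha}$. A probability vector is *power-law* if, after reordering, its $j$th entry lies between $K^{-1}j^{-\alpha}/z$ and $Kj^{-\alpha}/z$.

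**Assumption 1 (Power-law table).** *The vectors $q_1,\dots,q_V$ are power-law, and $\pi$ is power-law in its given order.*

The assumption of [2] is the case $K=1$. Stationary text calls for $K>1$. Indeed, stationarity gives $\pi=\sum_i\pi_iq_i$. If all these vectors had the same norm, strict convexity would force $q_i=\pi$ for every $i$.

**Definition 2 (Power-law text of order $k$).** *Let $(x_s)$ be a stationary token sequence. Suppose that the law of the next token, given the past, depends only on the last $k$ tokens and is power-law. The stream is $(X_s,Y_s)=(x_s,x_{s+1})$. It may be cut at arbitrary deterministic positions and restarted from an independent copy.*

The ranking of next tokens may depend on the context in any way. The cuts allow one unbroken text, packed documents, or a fresh set of sequences in every batch.

## 3. Main Results

Define

$$\beta_i=\frac{1-\phi_i^T}{\delta_iT},\qquad v_i=\frac1{NT\pi_i}\sum_{t=0}^{T-1}(1-\phi_i^t)^2,\qquad L_i=\frac1{N\pi_i}\sum_{t=0}^{T-1}(1-\phi_i^{T-1-t})\,\xi_{i,t}.$$

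The vector $-\beta_iq_i$ is the error of averaged gradient descent, and $L_i$ is a centered linear statistic of the data.

**Theorem 3 (Bias–variance decomposition for dependent text).** *For every $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\varepsilon$, with the following property. If $\delta_i\le2-\varepsilon$ and $\lambda_i:=\gamma H_i\le c$, then for every $T\ge1$,*

$$(\bar W_T)_{i,:}-q_i=-\beta_iq_i+L_i+R_i,$$

*where*

$$\|R_i\|_{L^2}\le C\sqrt{\lambda_i\big(\beta_i^2\|q_i\|^2+(1+G_i)v_i\big)}+\underbrace{C\lambda_i\|q_i\|\min\{1,\tau/b\}}_{\text{drift}}. \tag{4}$$

*The main part has second moment $\beta_i^2\|q_i\|^2+\mathbb E\|L_i\|^2$. If $G_i=0$ or $\delta_i\le1$, then*

$$\big|\mathbb E\|L_i\|^2-\sigma_i^2v_i\big|\le2G_iv_i. \tag{5}$$

There is no burn-in, and the constants do not involve $V$ or $\pi_i$. When dependence is confined to single batches, the drift vanishes and the risk can be computed exactly.

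**Proposition 4 (Exact formula for independent batches).** *Suppose the batches are i.i.d., with arbitrary dependence inside each. Set*

$$F_i=\frac{\operatorname{Var}n_{i,0}}{b\pi_i},\qquad \nu_i=\frac{\mathbb E\|\xi_{i,0}\|^2}{b\pi_i},\qquad \chi_i=\frac{\mathbb E[n_{i,0}\langle\xi_{i,0},q_i\rangle]}{b\pi_i},\qquad a_i=\phi_i^2+\gamma\delta_iF_i .$$

*Then for all $\eta>0$ and $T\ge1$,*

$$\mathbb E\,\mathcal E(\bar W_T)=\frac12\sum_i\pi_i\beta_i^2\|q_i\|^2+\frac1{2NT}\sum_i\sum_{t<T}(1-\phi_i^{T-1-t})^2\big(\nu_i+2\chi_i\phi_i^t+F_i\,\mathbb E\|\Delta_{i,t}\|^2\big),$$

*where $\mathbb E\|\Delta_{i,t}\|^2=a_i^t\|q_i\|^2+\gamma\delta_i\sum_{u<t}a_i^{t-1-u}(\nu_i+2\chi_i\phi_i^u)$. Moreover, $a_i<1$ if and only if $\eta(\pi_i+F_i/b)<2$.*

Independent pairs have $F_i=1-\pi_i$, $\nu_i=\sigma_i^2$ and $\chi_i=0$. This is the case computed in [2, Theorem 3].

We now let the vocabulary grow. Write $r=\mathbb E\,\mathcal E(\bar W_T)/\mathcal E(0)$ and

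$$r_{\rm bias}=\frac{\sum_i\pi_i\beta_i^2\|q_i\|^2}{2\mathcal E(0)},\qquad r_{\rm var}=\frac{\sum_i\pi_i\sigma_i^2v_i}{2\mathcal E(0)} .$$

These two quantities depend on the text only through its bigram table. Let

$$\ell=zV^{\alpha-1},\qquad h=1+\ell^k/z .$$

Then $h\asymp1$ for $\alpha<1$, and $h\asymp(\log V)^{k-1}$ for $\alpha=1$ (Appendix A). In the power-law results, constants depend only on $\alpha,K,k$.

**Theorem 5 (Universal bias and variance scaling).** *Consider power-law text of order $k$ satisfying Assumption 1, with $\alpha\le1$ or $k=1$. Suppose $\eta\le1/\max_i\pi_i$ and $\lambda:=\gamma h\le c$. Then for every $T\ge2$,*

$$\Big|\sqrt r-\sqrt{r_{\rm bias}+r_{\rm var}}\Big|\le C\Big(\sqrt\lambda+\mathbf 1_{k\ge2}\sqrt{\mathcal E(0)}\Big)\sqrt{r_{\rm bias}+r_{\rm var}}+C\lambda\min\{1,\ell^k/b\}. \tag{6}$$

*With $\kappa=\eta/z$ and $i_*=\min\{V,\lfloor(\kappa T)^{1/\alpha}\rfloor\}$,*

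$$r_{\rm bias}\asymp\frac1z\Big(\frac1{\kappa^2T^2}\sum_{i\le i_*}i^\alpha+\sum_{i>i_*}i^{-\alpha}\Big),\qquad r_{\rm var}\asymp\frac1{b\,\mathcal E(0)}\Big(\frac{i_*}T+\kappa^2T\sum_{i>i_*}i^{-2\alpha}\Big). \tag{7}$$

*For independent pairs under Assumption 1, the same holds for every $\alpha>0$ with $k=1$, $\lambda=\gamma$, and no drift term.*

The orders in (7) are those of [2, Theorem 4], and the new statement is (6). For $\alpha\le1$ we have $\mathcal E(0)\to0$ as $V\to\infty$, so the relative error in (6) vanishes as $\lambda\to0$ and $V\to\infty$.

The case $\alpha=1$ is the delicate one. The text may remember its past for a power of $\log V$ steps, which could inflate the variance. However, a Zipfian next-token law produces a token far down its ranking with constant probability. After $k$ such tokens in a row, a rare token is very unlikely to recur soon. Rare tokens therefore have almost their independent-pair variance, and they carry most of the variance whenever it matters.

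**Corollary 6 (Zipfian total risk).** *In Theorem 5, let $\alpha=1$, $\eta=1/\max_i\pi_i$, $V\ge C$ and $b\ge C(\log V)^{k+1}$. Then*

$$r\asymp\begin{cases}\dfrac{1+\log(V/T)}{\log V}+\dfrac{(\log V)^2}b,&2\le T\le V,\\[3mm] \dfrac{V^2}{T^2\log V}+\dfrac{V(\log V)^2}{bT},&V\le T\le cVb^3/(\log V)^{4k-2}.\end{cases}$$

As in [2], a critical batch size is one at which another source of error equals the variance. Let $A_{\rm bias}=\frac12\sum_i\|q_i\|^2/\pi_i$.

**Proposition 7 (Critical batch sizes).**

*(a) Growing vocabulary. In the setting of Theorem 5, let $\alpha\le1$ and $\eta=1/\max_i\pi_i$, and define*

$$b_{\rm crit}=\eta\sqrt{\frac{NV}{2A_{\rm bias}}}\asymp\sqrt{\frac{zN}{\mathcal E(0)V^\alpha}} .$$

*If $V\to\infty$, $N\gg zV^\alpha\ell^{4k-4}/\mathcal E(0)$ and $b\asymp b_{\rm crit}$, then*

$$\mathbb E\,\mathcal E(\bar W_T)=(1+o(1))\,\frac V{2N}\Big(1+\frac{b^2}{b_{\rm crit}^2}\Big).$$

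*(b) Fixed text. Fix a hidden Markov stream whose chain is homogeneous, stationary, irreducible and aperiodic, and fix $\eta<2/\max_i\pi_i$. Set*

$$A_{\rm var}=\sum_i\frac1{2\pi_i}\sum_{n\in\mathbb Z}\mathbb E\langle D_{i,0},D_{i,n}\rangle,\qquad \mu_i=\frac1{\pi_i}\sum_{n\ge1}n\,\mathbb E[D_{i,0}I_{i,n}],\qquad A_{\rm drift}=\frac12\sum_i\pi_i\|\mu_i\|^2 .$$

*As $b,T\to\infty$,*

$$\mathbb E\,\mathcal E(\bar W_T)=\frac{A_{\rm bias}b^2}{\eta^2N^2}+\frac{A_{\rm var}}N+\frac{\eta^2A_{\rm drift}}{b^4}+o\Big(\frac{b^2}{N^2}+\frac1N+\frac1{b^4}\Big). \tag{8}$$

*For an unbroken first-order Markov text with all $q_{ij}>0$, all three constants are positive.*

When $k=1$ or $\alpha<1$, the budget condition in (a) says only that $T\gg V^\alpha$, which is the regime of [2, Proposition 6]. In (b), with positive constants, the risk is asymptotic to $A_{\rm var}/N$ exactly when $N^{1/4}\ll b\ll N^{1/2}$. The lower critical batch size is $(\eta^2A_{\rm drift}N/A_{\rm var})^{1/4}$.

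## 4. Examples

Let $V$ be even. Split the tokens into two classes by parity, and give tokens $2j-1$ and $2j$ the index $j$. From any token, move to index $j$ of the same class with probability $j^{-\alpha}/z$. Move to index $j$ of the other class with probability $(V/2+j)^{-\alpha}/z$.

Each token of index $j$ has stationary probability $(j^{-\alpha}+(V/2+j)^{-\alpha})/(2z)$. This *two-class text* therefore satisfies Assumption 1 and Definition 2 with $k=1$ and $K=\max\{2,2^\alpha\}$. Interleaving $k\ge2$ independent copies gives an admissible text of order $k$. Its bigram table has $q_i=\pi$ and so shows none of its dependence.

For $k=1$, Theorem 5 requires $\gamma\le c$ when $\alpha\le1$, and $\gamma\le cV^{1-\alpha}$ when $\alpha>1$. The two-class text shows that the second scale is needed.

**Proposition 8 (Failure beyond Zipf's exponent).** *Let $\alpha>1$, and train on the unbroken two-class text with $\eta\le1/\max_i\pi_i$. If $V\to\infty$ and $\gamma V^{\alpha-1}\to\infty$, there are horizons $T$ for which $r_{\rm bias}+r_{\rm var}\to0$ while $r\ge1/4$.*

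## 5. Conclusion

Under Zipf's law or heavier tails, averaged SGD on the linear bigram model follows the same learning curve on text of any fixed order as on independent pairs, until a drift caused by batch boundaries becomes visible. The square-root critical batch size carries over with its constant.

The results have three limitations. For dependent batches we need $\eta\le cb/h$ with a small unspecified $c$, whereas [2] allows $\eta\le b/2$ for independent pairs. The context length is fixed as $V$ grows. We do not claim that the drift bound in (6) has the optimal dependence on $V$.

## Appendix A. Scaling Table

Let $\zeta^2=z^{-2}\sum_{j\le V}j^{-2\alpha}$, and note that $\zeta^2\le1/z$ and $\ell\ge1$. Under Assumption 1, $\|q_i\|\asymp\zeta$ and $\mathcal E(0)\asymp\zeta^2$. Also

$$\sigma_i^2\ge1-\max_jq_{ij}\ge\frac{z-1}{Kz}\gtrsim1 .$$

Comparing sums with integrals gives the following orders.

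| Regime | $z$ | $\ell$ | $h$ | $\zeta$ |
|---|---|---|---|---|
| $\alpha<1$ | $V^{1-\alpha}$ | $1$ | $1$ | $O(V^{-(1-\alpha)/2})$ |
| $\alpha=1$ | $\log V$ | $\log V$ | $(\log V)^{k-1}$ | $1/\log V$ |
| $\alpha>1$ | $1$ | $V^{\alpha-1}$ | $V^{k(\alpha-1)}$ | $1$ |

## Appendix B. Proofs for Preliminaries

**Lemma 9 (Backward Gronwall inequality).** *Let $A,a\ge0$. Suppose nonnegative numbers $x_0,\dots,x_n$ satisfy*

$$x_r\le A+a\sum_{s>r}x_s+\tfrac12\max_{s>r}x_s ,$$

*where an empty maximum is zero. Then $x_r\le2Ae^{2an}$ for all $r$.*

**Proof.** The nonincreasing sequence $y_r=2A(1+2a)^{n-r}$ satisfies $A+a\sum_{s>r}y_s=y_r/2$. Backward induction gives $x_r\le y_r$. ∎

The next inequality is a vector form of one due to Dedecker and Rio [4]. We include the proof.

**Lemma 10 (Maximal inequality).** *Let $Z_1,\dots,Z_n$ be bounded adapted random vectors, and let $g_s=\sum_{u>s}\mathbb E[Z_u\mid\mathcal F_s]$. Then*

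$$\mathbb E\max_u\Big\|\sum_{s\le u}Z_s\Big\|^2\le24\sum_s\mathbb E\big[\|Z_s\|^2+\|Z_s\|\,\|g_s\|\big].$$

**Proof.** First take scalar $Z_s$. Let $x_s$ be the partial sums, with $x_0=0$, and let $\bar x_s=\max_{0\le u\le s}x_u$. The running maximum increases only when $x_s=\bar x_s$, so

$$\bar x_n^2\le2\sum_sx_s(\bar x_s-\bar x_{s-1})=2x_n\bar x_n-2\sum_s(\bar x_s-\bar x_{s-1})(x_n-x_s).$$

Use $2x_n\bar x_n\le\bar x_n^2/2+2x_n^2$ and $0\le\bar x_s-\bar x_{s-1}\le|Z_s|$. Conditioning the $s$th summand on $\mathcal F_s$ gives

$$\mathbb E\bar x_n^2\le4\mathbb Ex_n^2+4\sum_s\mathbb E|Z_sg_s|\le\sum_s\mathbb E\big[4Z_s^2+12|Z_sg_s|\big].$$

Add the same bound for $-Z$. For vectors, sum over coordinates and apply Cauchy–Schwarz. ∎

## Appendix C. Stochastic Gradient Analysis

In this appendix and the next we fix a row, drop its index, and write $p=\pi_i$. Except in Section D.2 we assume the hypotheses of Theorem 3, with $c$ sufficiently small. Constants depend only on $\varepsilon$. Note that $\gamma\le\lambda\le c$, that $\delta=\gamma bp$, and that

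$$\mathbb ED_s=0,\qquad \mathbb E\|D_s\|^2=p\sigma^2,\qquad \mathbb E\|D_s\|\le p,\qquad \|D_s\|\le\sqrt2\,I_s,\qquad \mathbb E|(D_s)_j|\le2pq_j .$$

Let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{tb}]$. Put $m=\lceil1/\delta\rceil$ and $\bar m=\min\{m,T\}$. Then $1\le m\delta\le2$ and $|\phi|^m\le\max\{e^{-1},1-\varepsilon\}$.

### C.1. Moments of counts and noise

For a set $J$ of indices, let $n_J=\sum_{s\in J}I_s$.

**Lemma 11.** *Let $J$ be an interval of indices larger than $r$, and let $w_s$ be deterministic with $|w_s|\le1$. Then:*

*(a) $\mathbb E[(\sum_Jw_s(I_s-p))^2\mid\mathcal F_r]\le3H\,\mathbb E[n_J+p|J|\mid\mathcal F_r]\le3H(2p|J|+H)$.*

*(b) $\mathbb E\|\sum_Jw_sD_s\|^2\le2(1+G)p\sum_J|w_s|$.*

*If moreover $|J|\le mb$, then:*

*(c) $\mathbb E[e^{4\gamma n_J}\mid\mathcal F_r]\le C$.*

*(d) $\mathbb E[M_J^2e^{2\gamma n_J}]\le C(1+G)p|J|$, where $M_J=\max_u\|\sum_{s\in J,\,s\le u}D_s\|$.*

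**Proof.** For (a) and (b), expand the square. In the cross terms, condition the sum over later indices on $\mathcal F_s$ and apply (2). For (a), also use $(I_s-p)^2\le|I_s-p|\le I_s+p$.

Part (c) follows the argument of Khas'minskii [9]. By the tower property we may take $J=(r,R]$. Put $\theta=e^{4\gamma}-1\le8\gamma$. Telescoping in either direction gives

$$\frac{e^{4\gamma n_J}-1}\theta=\sum_{s\in J}I_se^{4\gamma n_{(s,R]}}=\sum_{s\in J}I_se^{4\gamma n_{(r,s)}}. \tag{9}$$

Let $x_u$ be the essential supremum of $\mathbb E[e^{4\gamma n_{(u,R]}}\mid\mathcal F_u]$. The first identity, applied on $(u,R]$, and (2) give

$$x_u\le1+\theta p\sum_{s>u}x_s+\theta H\max_{s>u}x_s .$$

Since $\theta H\le1/2$ and $\theta p|J|\le16$, Lemma 9 proves (c). Taking expectations in (9) then gives

$$\sum_{s\in J}\mathbb E\big[I_se^{4\gamma n_{(r,s)}}\big]\le Cp|J|. \tag{10}$$

For (d), say that $s\in J$ lies in *layer* $j\ge0$ if $j\le\gamma n_{(r,s)}<j+1$. Let $Z_s^{(j)}$ equal $D_s$ on this event and zero otherwise. Let $M_j$ be the largest norm of a partial sum of $Z^{(j)}$. Then $M_J\le\sum_jM_j$.

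Let $u_j$ be the first $s\in J$ with $\gamma n_{(r,s]}\ge j+1$, or $R$ if there is none. This is a stopping time. If $s$ lies in layer $j$, the later indices of that layer are exactly $(s,u_j]$.

Put $\Gamma_s=\sum_{u\in(s,R]}\mathbb E[D_u\mid\mathcal F_s]$. The process $\sum_{u\in(r,s]}D_u+\Gamma_s$ is a martingale. On the event that $s$ lies in layer $j$, optional stopping gives

$$\sum_{u>s}\mathbb E[Z_u^{(j)}\mid\mathcal F_s]=\Gamma_s-\mathbb E[\Gamma_{u_j}\mid\mathcal F_s],$$

which has norm at most $2G$. Lemma 10 and (10) yield

$$\mathbb EM_j^2\le C(1+G)\sum_{s\in J}\mathbb E\big[I_s\mathbf 1\{\gamma n_{(r,s)}\ge j\}\big]\le C(1+G)e^{-4j}p|J| .$$

The variable $M_j$ is $\mathcal F_{u_j}$-measurable, and $\gamma n_{(r,u_j]}\le j+2$. Applying (c) on each event $\{u_j=u\}$ gives $\mathbb E[e^{2\gamma n_J}\mid\mathcal F_{u_j}]\le Ce^{2j}$. Hence

$$\|M_je^{\gamma n_J}\|_{L^2}\le Ce^{-j}\sqrt{(1+G)p|J|},$$

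and summing over $j$ proves (d). ∎

### C.2. Products of contraction factors

For $0\le t\le u\le T$, define

$$\Pi_{t,u}=\prod_{w=t}^{u-1}(1-\gamma n_w),\qquad \Omega_t=\sum_{u=t}^{T-1}\Pi_{t,u},\qquad \omega_t=\frac{1-\phi^{T-t}}\delta,\qquad f_t=\mathbb E_t\Omega_t-\omega_t .$$

The random variable $\Omega_t$ is the total weight with which $\Delta_t$ enters the sum of the iterates from time $t$ on. Its counterpart for gradient descent is $\omega_t$.

**Lemma 12.** *There is $\rho\in(1/2,1)$, depending only on $\varepsilon$, such that $|\phi|^m\le\rho$ and $\mathbb E_t\Pi_{t,t+m}^2\le\rho^2$ whenever $t+m\le T$. Moreover, $|f_t|\le C\lambda\bar m$ for all $t$.*

**Proof.** We first show that, for $j\in\{1,2\}$ and $0\le u-t\le m$,

$$\big|\mathbb E_t\Pi_{t,u}^j-\phi^{j(u-t)}\big|\le C\lambda. \tag{11}$$

Put $y_w=\gamma(n_w-bp)$, $g_w=1-(1-\gamma n_w)^j$ and $\bar g=1-\phi^j$. Then $g_w-\bar g$ equals $y_w$ if $j=1$, and $2\phi y_w-y_w^2$ if $j=2$.

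For $w\ge t$, let $a_w=\gamma\mathbb E_t[n_w+bp]$. Then $\delta\le a_w\le2\delta+|\mathbb E_ty_w|$, and $\sum_{w\ge t}|\mathbb E_ty_w|\le\lambda$ by (2). Lemma 11(a) gives $\mathbb E_ty_w^2\le3\lambda a_w$. Since $|\bar g|\le2\delta$, it follows that $\mathbb E_t|g_w|\le Ca_w$.

Telescoping both products gives

$$\Pi_{t,u}^j-\phi^{j(u-t)}=-\sum_{w=t}^{u-1}(g_w-\bar g)\phi^{j(u-w-1)}-\sum_{w=t}^{u-1}g_w\big(\Pi_{w+1,u}^j-\phi^{j(u-w-1)}\big).$$

The conditional expectation of the first sum is at most $C\lambda$ in absolute value, because $\sum_{w=t}^{u-1}a_w\le5$. Fix $u$, and let $x_t$ be the essential supremum of the left side of (11). Conditioning the $w$th term of the second sum on $\mathcal F_{(w+1)b}$ gives

$$x_t\le C\lambda+C\delta\sum_{w>t}x_w+C\lambda\max_{w>t}x_w .$$

Lemma 9 and $m\delta\le2$ prove (11). The first claim of the lemma follows for small $c$.

For general $u>t$, split $[t,u)$ at $t=t_0<\dots<t_n=u$ into $n=\lceil(u-t)/m\rceil$ blocks. All blocks have length $m$, except possibly the last. Then

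$$\Pi_{t,u}-\phi^{u-t}=\sum_{j<n}\Pi_{t,t_j}\big(\Pi_{t_j,t_{j+1}}-\phi^{t_{j+1}-t_j}\big)\phi^{u-t_{j+1}} .$$

We have $\mathbb E_t|\Pi_{t,t_j}|\le\rho^j$ and $|\phi|^{u-t_{j+1}}\le\rho^{n-2-j}$. By (11), the conditional expectation of the sum is at most $C\lambda n\rho^{n-2}$ in absolute value. Each $n$ arises from at most $\bar m$ values of $u<T$. Summing over $u$ bounds $f_t$. ∎

### C.3. Size of the iterates

**Lemma 13.** *For $jm<T$, let $\Delta_j^*=\max\{\|\Delta_t\|:jm\le t\le\min\{(j+1)m,T\}\}$. Then*

$$\mathbb E(\Delta_j^*)^2\le C\big(\rho^{2j}\|q\|^2+(1+G)\gamma^2pb\bar m\big).$$

**Proof.** Let $J$ contain the indices of the batches $jm\le t<\min\{(j+1)m,T\}$, so that $|J|\le b\bar m$. By (1), the vectors $Z_t=\Delta_t-\Pi_{jm,t}\Delta_{jm}$ satisfy

$$Z_t=\gamma\sum_{w=jm}^{t-1}\xi_w-\gamma\sum_{w=jm}^{t-1}n_wZ_w .$$

The discrete Gronwall inequality gives $\|Z_t\|\le\gamma M_Je^{\gamma n_J}$. By Lemma 11(d), the right side has $L^2$ norm at most $C\varsigma$, where $\varsigma^2=(1+G)\gamma^2pb\bar m$.

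For a complete block, Lemma 12 therefore gives $\|\Delta_{(j+1)m}\|_{L^2}\le\rho\|\Delta_{jm}\|_{L^2}+C\varsigma$. Iterating, $\|\Delta_{jm}\|_{L^2}\le\rho^j\|q\|+C\varsigma$. Finally, $\Delta_j^*\le e^{\gamma n_J}(\|\Delta_{jm}\|+\gamma M_J)$, and Lemma 11(c) and (d) finish the proof. ∎

## Appendix D. Proof of the Bias–Variance Decomposition

### D.1. Proof of Theorem 3

For $T=1$ we have $\beta=1$ and $L=R=0$. Let $T\ge2$. For $n\ge1$ we have $(1-\phi^n)/\delta\asymp\min\{n,m\}$. If $\delta\le1$, this follows from $1-n\delta\le\phi^n\le e^{-n\delta}$ and $\phi^n\ge0$. If $\delta>1$, it follows from $|\phi|\le1-\varepsilon$. Consequently,

$$0\le\omega_t\le2\bar m,\qquad \beta=\frac{\omega_0}T\asymp\frac{\bar m}T,\qquad v=\frac{\gamma^2bp}{T^2}\sum_{t=1}^T\omega_t^2\asymp\frac{\gamma^2\bar m^2Np}{T^2}. \tag{12}$$

**Step 1: An exact identity.** Let $\hat\Omega_t=\mathbb E_t\Omega_t=\omega_t+f_t$, and define

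$$\psi_t=1+(1-\gamma n_t)\hat\Omega_{t+1}-\hat\Omega_t .$$

Since $\Omega_t=1+(1-\gamma n_t)\Omega_{t+1}$, the $\psi_t$ are martingale differences: $\psi_t$ is $\mathcal F_{(t+1)b}$-measurable and $\mathbb E_t\psi_t=0$. By (1),

$$\hat\Omega_{t+1}\Delta_{t+1}-\hat\Omega_t\Delta_t=(\psi_t-1)\Delta_t+\gamma\hat\Omega_{t+1}\xi_t .$$

Sum over $t<T$, and use $\hat\Omega_T=0$ and $L=(\gamma/T)\sum_t\omega_{t+1}\xi_t$. This gives the decomposition with

$$R=-\frac{f_0}Tq+\frac1T\sum_{t<T}\psi_t\Delta_t+U,\qquad U:=\frac\gamma T\sum_{t<T}f_{t+1}\xi_t. \tag{13}$$

The first term has norm at most $C\lambda\beta\|q\|$, by Lemma 12 and (12).

**Step 2: The martingale term.** From $\omega_t=1+\phi\omega_{t+1}$ we get

$$\psi_t=-\gamma(n_t-bp)\omega_{t+1}+(f_{t+1}-f_t)-\gamma n_tf_{t+1}.$$

Sum this over at most $m$ consecutive batches. Lemma 11(a) controls the first part, the second telescopes, and Lemma 11(c) controls the third. Using orthogonality and $|f_t|\le C\lambda\bar m$, we obtain for $u-t\le m$

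$$\mathbb E_t\sum_{w=t}^{u-1}\psi_w^2=\mathbb E_t\Big(\sum_{w=t}^{u-1}\psi_w\Big)^2\le C\bar m^2\big(\gamma^2H(pbm+H)+\lambda^2\big)\le C\lambda\bar m^2. \tag{14}$$

Consider the block $jm\le t<\min\{(j+1)m,T\}$. Let $Z_t=\max_{jm\le w\le t}\|\Delta_w\|^2$, with $Z_{jm-1}=0$. The increments $Z_w-Z_{w-1}$ are nonnegative and $\mathcal F_{wb}$-measurable. With all sums restricted to the block, (14) gives

$$\mathbb E\sum_t\psi_t^2\|\Delta_t\|^2\le\mathbb E\sum_w(Z_w-Z_{w-1})\sum_{t\ge w}\psi_t^2\le C\lambda\bar m^2\,\mathbb E(\Delta_j^*)^2 .$$

There are at most $2T/\bar m$ blocks, and the vectors $\psi_t\Delta_t$ are orthogonal in $L^2$. Lemma 13 and (12) yield

$$\mathbb E\Big\|\frac1T\sum_t\psi_t\Delta_t\Big\|^2\le\frac{C\lambda\bar m^2}{T^2}\big(\|q\|^2+(1+G)\gamma^2Np\big)\le C\lambda\big(\beta^2\|q\|^2+(1+G)v\big). \tag{15}$$

**Step 3: The drift for a general stream.** Coordinatewise, $|(D_s)_j|\le(D_s)_j+2I_sq_j$. Hence

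$$\|U\|\le\frac{C\lambda\gamma\bar m}T\Big(\Big\|\sum_{s\le N}D_s\Big\|+2\|q\|\sum_{s\le N}I_s\Big).$$

By Lemma 11(a) and (b), the two sums have $L^2$ norms at most $C\sqrt{(1+G)Np}$ and $C(Np+H)$, respectively. Also $\gamma\bar m(Np+H)/T\le\bar m\delta+\lambda\le3$. Therefore

$$\|U\|_{L^2}\le C\lambda\sqrt{(1+G)v}+C\lambda\|q\| .$$

This proves (4) when $b\le\tau$.

**Step 4: The drift when $b>\tau$.** Now the stream is hidden Markov. Thus $f_{t+1}$ is a function of $S_{(t+1)b}$, and $U_t=f_{t+1}\xi_t$ is a function of the states in batch $t$.

We use Ibragimov's inequality [8]. Suppose $|\mathbb P(B\mid A)-\mathbb P(B)|\le\varphi$ for all $A\in\mathcal A$ of positive probability and all $B\in\mathcal B$. Then $|\operatorname{Cov}(Z,Z')|\le2\sqrt\varphi\,\|Z\|_{L^2}\|Z'\|_{L^2}$ for real $\mathcal A$-measurable $Z$ and $\mathcal B$-measurable $Z'$.

For batches $t$ and $t+n$ we may take $\varphi=4^{-(n-1)}$. Apply the inequality to each coordinate and sum. Since $\mathbb E\|U_t\|^2\le C\lambda^2\bar m^2(1+G)bp$, we get

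$$\mathbb E\|U-\mathbb EU\|^2\le\frac{C\gamma^2}{T^2}\sum_t\mathbb E\|U_t\|^2\le C\lambda^2(1+G)v. \tag{16}$$

For the mean, let $s=(t+1)b-n$ with $0\le n<b$. Because $D_s$ is centered, (3) gives

$$|\mathbb E[f_{t+1}(D_s)_j]|\le C\lambda\bar m\,d(n)\,pq_j .$$

Since $\sum_{n\ge0}d(n)\le4\tau/3$, it follows that $\|\mathbb EU\|\le C\lambda\gamma\bar mp\tau\|q\|\le C\lambda\|q\|\tau/b$. This completes the proof of (4).

**Step 5: The variance.** Write $L=(Np)^{-1}\sum_sw_sD_s$, where $w_s=1-\phi^{T-1-t}$ on batch $t$. Then $v=(N^2p)^{-1}\sum_sw_s^2$, and the diagonal terms of $\mathbb E\|L\|^2$ sum to $\sigma^2v$. The cross terms vanish if $G=0$. If $\delta\le1$, the weights are nonnegative and nonincreasing. By (2), the cross terms then total at most $2G(Np)^{-2}\sum_sw_s^2\,\mathbb E\|D_s\|\le2Gv$ in absolute value. This proves (5). ∎

### D.2. Proof of Proposition 4

Write (1) as $\Delta_{t+1}=\phi\Delta_t+\gamma g_t$, where $g_t=\xi_t-(n_t-bp)\Delta_t$. Batch $t$ is independent of the earlier batches, so the $g_t$ are martingale differences and $\mathbb E\Delta_t=-\phi^tq$. Expanding the square gives

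$$\mathbb E\|g_t\|^2=bp\big(\nu+2\chi\phi^t+F\,\mathbb E\|\Delta_t\|^2\big).$$

Thus $\mathbb E\|\Delta_{t+1}\|^2=a\,\mathbb E\|\Delta_t\|^2+\gamma\delta(\nu+2\chi\phi^t)$, which has the stated solution. The averaged error equals $-\beta q+(Np)^{-1}\sum_t(1-\phi^{T-1-t})g_t$, and orthogonality gives the risk formula. Finally, $1-a=\delta(2-\delta-\gamma F)$. ∎

## Appendix E. Proof of the Scaling Laws

### E.1. Dependence in power-law text

Text of order $k$ is hidden Markov with state $S_s=(x_{s-k+1},\dots,x_{s+1})$. At a cut, the state is redrawn from its stationary law.

**Lemma 14.** *For power-law text of order $k$ under Assumption 1, one can take*

$$\tau\lesssim\ell^k,\qquad H_i\lesssim h,\qquad G_i\lesssim\zeta h .$$

*If $k=1$, one can take $G_i=0$. If $\alpha=1$ and $i\ge V^{1/4}$, one can take $G_i\lesssim\zeta$.*

**Proof.** Terms of (2) with $r=0$, or with a cut between $r$ and $s$, vanish. We bound the remaining terms.

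**Step 1: Mixing.** We use Doeblin's coupling (see [10]). Every next-token law is at least $\theta/V$ entrywise, where $\theta=1/(K\ell)$. Two copies of the text can therefore be made to draw $k$ common tokens in a row with probability at least $\theta^k$. After that they draw the same tokens forever. A cut couples them at once. Hence $d(jk+1)\le(1-\theta^k)^j$, and we may take $\tau=k\lceil2\theta^{-k}\rceil+1$.

**Step 2: Bounds for all tokens.** For $s\ge r+2$, the variable $\mathbb E[I_{i,s}\mid\mathcal F_{s-2}]$ is a function of $S_{s-2}$ bounded by $K/z$. By (3), we may take

$$H_i=1+\frac{2K}z\sum_{n\ge0}d(n)\lesssim h .$$

Every next-token law has norm at most $K\zeta$, and so does $q_i$. Therefore

$$\|\mathbb E[D_{i,s}\mid\mathcal F_{s-1}]\|\le2K\zeta I_{i,s},\qquad \|\mathbb E[D_{i,s}\mid\mathcal F_{s-2}]\|\le2K^2\zeta/z. \tag{17}$$

Use the first bound for $s=r+1$, and the second together with (3) for $s\ge r+2$. This gives $G_i\lesssim\zeta h$. If $k=1$, both conditional expectations in (17) vanish.

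**Step 3: Rare tokens under Zipf's law.** Let $\alpha=1$ and $i\ge V^{1/4}$. By Step 2 we may assume that $V$ is large. Put $a=1/(8k)$. Call a token *deep* if its rank in the current next-token law exceeds $V^{1-a}$. In every context, the next token is deep with probability at least $a/(2K)$. Each deep token has probability at most $KV^a/(zV)$.

Let $Q$ be the transition matrix from a block of $k$ tokens to the next block, and let $\varpi$ be the stationary law of a block. Then $\varpi(y)\ge(KzV)^{-k}$ for every block $y$. Write $Q=Q_1+Q_2$, where $Q_1$ keeps the transitions in which all $k$ new tokens are deep. With $\theta_0=(a/(2K))^k$,

$$Q_1(x,y)\le K^{2k}V^{1/8}\varpi(y),\qquad \sum_yQ_2(x,y)\le1-\theta_0 .$$

We have $Q^j=Q_2^j+\sum_{u<j}Q_2^uQ_1Q^{j-1-u}$ and $\varpi Q=\varpi$. It follows that

$$Q^j(x,\cdot)\le Q_2^j(x,\cdot)+CV^{1/8}\varpi .$$

Let block $0$ end at $x_{r+1}$. For $n\ge2$, the token $X_{r+n}$ lies in block $j+1$, where $j=\lfloor(n-2)/k\rfloor$. If block $j$ has law $\varpi$, this token equals $i$ with probability $\pi_i$. Hence

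$$\mathbb P(X_{r+n}=i\mid\mathcal F_r)\le(1-\theta_0)^j+CV^{1/8}\pi_i\le(1-\theta_0)^j+CV^{-1/8}.$$

Let $n_0=\tau\lceil\log V\rceil\lesssim(\log V)^{k+1}$. The probabilities above sum to $O(1)$ over $n\le n_0$. By the first bound in (17), these lags contribute $O(\zeta)$ to the second sum in (2). By (3), the larger lags contribute $O(\sum_{n>n_0}d(n))=O(\tau/V)=O(\zeta)$. ∎

### E.2. Proof of Theorem 5

**Step 1: Orders of magnitude.** We have $\delta_i\asymp\kappa i^{-\alpha}$ and $\delta_i\le1$. By (12),

$$\beta_i\asymp\min\Big\{1,\frac{i^\alpha}{\kappa T}\Big\},\qquad \pi_iv_i\asymp\frac1N\min\{1,\kappa Ti^{-\alpha}\}^2. \tag{18}$$

Since $\|q_i\|^2\asymp\mathcal E(0)$ and $\sigma_i^2\asymp1$, splitting the sums at $i_*$ gives (7), as in [2].

**Step 2: Misspecification is negligible in total.** Put $r_0=r_{\rm bias}+r_{\rm var}$. We claim that

$$\sum_i\pi_iG_iv_i\le C\,\mathbf 1_{k\ge2}\,(\lambda+\zeta)\,\mathcal E(0)\,r_0. \tag{19}$$

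For $k=1$ the left side is zero. For $\alpha<1$, Lemma 14 gives $G_i\lesssim\zeta$ for all $i$, which suffices. Let $\alpha=1$, so that $\zeta\asymp1/z$.

Suppose first that $\kappa T\le V^{1/2}$. The rows $i\ge V^{1/2}$ show that $r_{\rm bias}\gtrsim1$. By (18), $\sum_i\pi_iv_i\lesssim\kappa T/N=\gamma/z$. The left side of (19) is thus $O(\zeta h\gamma/z)=O(\lambda\,\mathcal E(0))$.

Suppose instead that $\kappa T>V^{1/2}$. Then $\sum_i\pi_iv_i\gtrsim V^{1/2}/N$. The rows $i<V^{1/4}$ contribute $O(\zeta hV^{1/4}/N)$, which is $O(\zeta\sum_i\pi_iv_i)$ because $h\lesssim V^{1/4}$. All other rows have $G_i\lesssim\zeta$. Since $\sum_i\pi_iv_i\asymp\mathcal E(0)r_{\rm var}$, this proves (19).

**Step 3: Summing the rows.** Let

$$r_1=\frac1{2\mathcal E(0)}\sum_i\pi_i\big(\beta_i^2\|q_i\|^2+\mathbb E\|L_i\|^2\big).$$

By (5) and (19),

$$|\sqrt{r_1}-\sqrt{r_0}|\le\frac{|r_1-r_0|}{\sqrt{r_0}}\le C\,\mathbf 1_{k\ge2}(\lambda+\zeta)\sqrt{r_0}.$$

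By Lemma 14, Theorem 3 applies to every row with $\varepsilon=1/2$ and $\lambda_i\lesssim\lambda$. Minkowski's inequality, (4) and (19) give

$$|\sqrt r-\sqrt{r_1}|\le\Big(\frac{\sum_i\pi_i\mathbb E\|R_i\|^2}{2\mathcal E(0)}\Big)^{1/2}\le C\sqrt{\lambda r_0}+C\lambda\min\{1,\ell^k/b\}.$$

Adding the two bounds proves (6).

For independent pairs, take $H_i=1$ and $G_i=0$. In that case $f_t=0$, so $U=0$ in (13) and the drift term is absent. ∎

### E.3. Proof of Corollary 6

Here $\kappa\asymp1$ and $\lambda\asymp(\log V)^k/b$. By (7), $r_0$ has the stated orders. The relative error in (6) is at most $1/4$ once the constant $C$ in the corollary is large.

It remains to compare the squared drift with $r_0$. For $T\le V$, it is $O(\lambda^2)$, while $r_0\gtrsim1/\log V$. For $T\ge V$, it is $O((\log V)^{4k}/b^4)$, while $r_0\gtrsim V(\log V)^2/(bT)$. In both stated ranges it is at most $r_0/16$ for suitable $c$ and $C$. ∎

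### E.4. Proof of Proposition 8

The text changes class at a given step with probability $z^{-1}\sum_{j>V/2}j^{-\alpha}\le(V/2)^{1-\alpha}$. Take $T=\lfloor(V/2)^{\alpha-1}/(2b)\rfloor$. With probability at least $1/2$, all of $X_1,\dots,X_N$ lie in one class. The rows of the other class then stay at zero. They have total frequency $1/2$, and all rows $q_i$ have the same norm. Hence $r\ge1/4$.

On the other hand, $\eta\lesssim1$ and $z\asymp1$, so $T\to\infty$ and $\kappa T\asymp\gamma V^{\alpha-1}\to\infty$. By (18), which does not use any condition on $\lambda$, we have $r_{\rm bias}+r_{\rm var}\lesssim(\kappa T)^{1/\alpha-1}\to0$. ∎

## Appendix F. Proofs for Critical Batch Size

### F.1. Proof of Proposition 7(a)

We have $\eta\asymp z$ and $A_{\rm bias}\asymp\mathcal E(0)zV^{1+\alpha}$, which gives the order of $b_{\rm crit}$. The hypotheses imply

$$b\gg\frac{z\ell^{2k-2}}{\mathcal E(0)},\qquad T\asymp\frac{b\,\mathcal E(0)V^\alpha}z\gg V^\alpha .$$

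Thus $\min_i\delta_iT\to\infty$. Uniformly in $i$, we get $\beta_i\sim1/(\delta_iT)$, $\pi_iv_i\sim1/N$ and $\sigma_i^2\to1$. Therefore

$$\mathcal E(0)r_0\sim\frac{A_{\rm bias}}{\eta^2T^2}+\frac V{2N}=\frac V{2N}\Big(1+\frac{b^2}{b_{\rm crit}^2}\Big).$$

By Appendix A, $\lambda\ell^k\asymp zh\ell^k/b\ll h\ell^{2-k}\mathcal E(0)\lesssim1$. So Theorem 5 applies, its relative error tends to zero, and its drift term is $o(1/b)$. Finally,

$$r_0\asymp\frac V{N\mathcal E(0)}\asymp\frac{zV^{1-\alpha}}{b^2\mathcal E(0)^2}\gtrsim\frac1{b^2}.$$

Hence $r\sim r_0$. ∎

### F.2. Proof of Proposition 7(b)

Constants may now depend on the text and on $\eta$. Fix a row and drop its index. The coefficients $d(n)$ decay geometrically, so by (3) we may take $H$ and $G$ independent of $N$. The number $m$ is fixed, $\lambda=O(1/b)$, and eventually $b>\tau$. By (13), (15) and (16), the averaged error equals

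$$-\frac q{\delta T}+L+\mathbb EU \tag{20}$$

up to a term of $L^2$ norm $o(T^{-1}+N^{-1/2})$.

**The variance.** We have $NpL=\sum_{s\le N}D_s-\sum_t\phi^{T-1-t}\xi_t$. The second sum has second moment $O(b)=o(N)$ by Lemma 11(b). The autocovariances of $D$ are summable, so

$$N\,\mathbb E\|L\|^2\to p^{-2}\sum_{n\in\mathbb Z}\mathbb E\langle D_0,D_n\rangle .$$

**The drift.** Summing $\Omega_u-\Omega_{u+1}=1-\gamma n_u\Omega_{u+1}$ gives

$$\Omega_{t+1}=T-t-1-\gamma\sum_{u=t+1}^{T-1}n_u\Omega_{u+1}.$$

Since $\mathbb E\xi_t=0$, the tower property yields

$$\mathbb E[f_{t+1}\xi_t]=\mathbb E[\Omega_{t+1}\xi_t]=-\gamma\sum_{u=t+1}^{T-1}\mathbb E\big[\xi_tn_u(\omega_{u+1}+f_{u+1})\big].$$

Let $t\le T-2$, and expand the last sum into pairs $s<s'$, with $s$ in batch $t$ and $s'$ in batch $u$. At most $n$ pairs have lag $s'-s=n$. If $n\le b$, there are exactly $n$ such pairs, and all have $u=t+1$.

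The variable $I_{s'}f_{u+1}$ is a function of the states from time $s'$ on, and it is $O(1/b)$. By (3), the terms containing $f_{u+1}$ total $O(b^{-1}\sum_nnd(n))=O(1/b)$. The other terms with lag above $b$ total $O(\sum_{n>b}nd(n))=O(1/b)$. Thus, uniformly in $t\le T-2$,

$$\mathbb E[f_{t+1}\xi_t]=-\gamma\big(\omega_{t+2}\,p\,\mu+O(1/b)\big).$$

We also have $f_T=0$ and $T^{-1}\sum_{t\le T-2}\omega_{t+2}\to1/\delta$. Therefore

$$\mathbb EU=-\frac{\gamma^2p}\delta\,\mu+o(b^{-2})=-\frac\eta{b^2}\,\mu+o(b^{-2}).$$

**The risk.** Take second moments in (20). The vector $L$ is centered, and the cross term between the two deterministic vectors is $O(1/(Tb^2))=o(1/N)$. Summing over rows with weights $\pi_i/2$ proves (8).

**Positivity.** Consider a first-order text with positive transition matrix $P=(q_{ij})$. Clearly $A_{\rm bias}>0$. The $D_{i,s}$ are martingale differences, so $A_{\rm var}=\frac12\sum_i\sigma_i^2>0$. Fix $i$ and let

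$$w=\sum_{n\ge1}nP^{n-1}(e_i-\pi_i\mathbf 1).$$

Conditioning on $Y_0$ gives $(\mu_i)_j=q_{ij}(w_j-\langle q_i,w\rangle)$. Since $(I-P)^2w=e_i-\pi_i\mathbf 1\ne0$, the vector $w$ is not constant. Hence $\mu_i\ne0$ and $A_{\rm drift}>0$. ∎
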